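\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\T}{\mathcal T}
\newcommand{\Cl}{\mathcal C}

\title{Return times, deadlines and rates of approachability
for controlled Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the best worst-case rate of Blackwell
approachability for a controlled Markov chain depends on the return
time to a fixed state. Rewards are bounded, and Blackwell's condition
is assumed with relative value functions of uniformly bounded span.
If the return time has tail $O(\ell^{-p})$ with $1<p<2$, the optimal
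rate is $n^{-p/(p+2)}$, both in mean and almost surely. One countable
chain with two objectives forces this rate on every strategy. The
rate is attained by revising the strategy at the next return or at a
deadline, whichever comes first, a form of scheme suggested by Kamal.
Revising only at returns gives the slower worst-case rate
$n^{-(p-1)/p}$. For arbitrary return time laws we give a necessary
and sufficient condition for convergence in probability at any
prescribed rate slower than $n^{-1/2}$.
\end{abstract}

\noindent\textbf{Key words:} Blackwell approachability, controlled
Markov chains, return times, minimax rates, lower bounds

\section{Introduction}

A controller who steers a vector of average rewards towards a target
has to keep correcting his direction. In a repeated game corrections
are free, and Blackwell~\cite{blackwell} makes one at every step,
bringing the distance to the target down to order $n^{-1/2}$. In a
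controlled Markov chain a correction can be costly, because the old
strategy may leave the chain in a state that suits the new one badly.
Postponing the correction is costly too, because the adversary can
exploit an outdated direction. The controller must therefore decide
how long to hold each strategy.

Shimkin and Shwartz~\cite{shimkin} hold it until the chain returns to
a fixed state, and work under a bound on the second moment of the
return time. Milman~\cite{milman} treats finite games without
recurrence assumptions by means of growing time windows.
Kamal~\cite{kamal}, noting that returns may be rare in a large chain,
gives each stationary strategy a duration determined by the time and
the current average. He proves almost sure convergence, without a
rate, for finite ergodic chains and convex targets. He closes by
suggesting a combination, in which a strategy is dropped at a return
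or at the end of its allotted time, whichever is earlier. Kalathil,
Borkar and Jain~\cite{kalathil} also point to the slowness caused by
waiting, and turn to a Stackelberg model in order to avoid it. These
works leave open how much of the slowness comes from the scheme and
how much is unavoidable.

We answer this question for finite or countable chains with bounded
rewards that satisfy Blackwell's condition with relative value
functions of span at most $H$. Suppose that the return time $\tau$
satisfies $\Prob[\tau\ge\ell]=O(\ell^{-p})$, uniformly over
strategies, with $1<p<2$. The best worst-case expected distance to
the target is then of order
\[
n^{-p/(p+2)}\ \text{ over all strategies},\qquad
n^{-(p-1)/p}\ \text{ with revisions only at returns}.
\]
For $p=3/2$ the exponents are $3/7$ and $1/3$. Thus Blackwell's rate
is out of reach, and yet waiting for returns loses a further power
of $n$. The combination scheme attains the better rate if its
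deadline is of the order of the square root of $H$ times the
cumulative distance to the target. It need not know $p$ or the
horizon.

Both rates follow from a criterion valid for every return time law.
If $r=r_n$ grows faster than $\sqrt n$, the distance can be made
$o(r/n)$ in probability, uniformly over the chains with that law, if
and only if
\[
\frac{n}{\E[\tau\wedge n]}\;
\E\min\left\{1,\frac{(\tau\wedge n)\,(\tau\wedge n\wedge\sqrt{Hr})}
{r^2}\right\}\longrightarrow0 .
\]
In particular, among laws of finite mean, a finite second moment is
exactly what Blackwell's rate requires.

The closest lower bound known to us is that of Chen, Yu, Lawrence and
Karbasi~\cite{chen}. They show that online linear optimization with
$k$ switches has minimax regret of order $n/\sqrt k$. We borrow their
one-dimensional adversary and its quadratic potential, together with
the usual encoding of regret as approachability
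(see~\cite{abernethy}). Our example places this game inside a chain
that keeps narrowing the player's options. The narrowing can be
undone at a price, and is undone for free at each return. The upper
bound applies Blackwell's inequality block by block, as
in~\cite{shimkin}.

Section~\ref{basic} fixes the model and the schemes.
Section~\ref{pathwise} constructs the example and proves one pathwise
estimate for each side. Section~\ref{rates} derives the main results,
Theorems~\ref{criterion}, \ref{mean} and~\ref{almostsure}.
Section~\ref{conclusion} lists some questions that remain.

\section{Basic setup}\label{basic}

\emph{The model.}\ \ The state space $S$ is finite or countable, and
the action sets $U^p$ and $U^a$ are finite. At step $t\ge0$ the player
and the adversary, knowing the past, simultaneously choose $u^p_t$
and $u^a_t$. The reward is $\kappa_t=\kappa(\theta_t,u^p_t,u^a_t)$ and
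the next state has law $P(\cdot|\theta_t,u^p_t,u^a_t)$. Rewards lie in
a compact convex set $K\subset\mathbb R^d$ of diameter at most $1$.
The target $D\subset K$ is nonempty and closed. Put
\[
x_n=\frac1n\sum_{t<n}\kappa_t,\qquad R_n=n\dist(x_n,D),\qquad R_0=0.
\]
A strategy may be randomized and depend on the whole past. It is
\emph{stationary} if the law of the action depends only on the
current state.

The chain starts at a reference state $o$, and
$\tau=\min\{t\ge1:\theta_t=o\}$. An \emph{excursion} consists of the
steps from one visit to $o$ up to, but not including, the next. The
successive excursions have lengths $\tau_1,\tau_2,\ldots$. By the
\emph{excursion lengths up to time $t$} we mean the lengths $a_i$ of
their nonempty intersections with $\{0,\ldots,t-1\}$.

\emph{Assumptions.}\ \ Fix an integer $H\ge1$ and a nonempty set $\T$
of probability laws on $\{1,2,\ldots\}$.

\begin{assumption}\label{ass1}
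For each $x\in K\setminus D$ there are a nearest point $x_D\in D$, a
stationary strategy $\pi_x$ and a function $h_x:S\to[0,H]$ such that,
with $\lambda_x=(x-x_D)/\|x-x_D\|$,
\[
\sum_{u^p}\pi_x(u^p|\theta)\Big[\langle\lambda_x,
\kappa(\theta,u^p,u^a)-x_D\rangle
+\sum_{\theta'}P(\theta'|\theta,u^p,u^a)h_x(\theta')\Big]
\le h_x(\theta)
\]
for all $\theta$ and $u^a$.
\end{assumption}

\begin{assumption}\label{ass2}
Under every pair of strategies the law of $\tau$ belongs to $\T$.
\end{assumption}

Let $\Cl(H,\T)$ be the class of chains, with their targets, that
satisfy both assumptions. If $S$ is finite and irreducible under all
stationary pairs, the separation condition of~\cite{kamal} implies
Assumption~\ref{ass1} for some $H$. One takes for $h_x$ the relative
value function of the adversary's average reward problem against
$\pi_x$. Its span is at most a fixed multiple of the largest expected
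hitting time of $o$, and can be much smaller.

\emph{Combination schemes.}\ \ A combination scheme has revision
times, the first of which is $0$. At a revision time $s$ it chooses,
as a function of the past, a stationary strategy and a deadline
$\Delta\in\{1,2,\ldots,\infty\}$. It keeps the strategy until time
$s+\Delta$ or the first visit to $o$ after $s$, whichever is earlier,
and then revises. The steps between two revisions form a
\emph{block}. Each block lies within one excursion.

Fix $L\in\{1,2,\ldots,\infty\}$. An \emph{$L$-scheme} is a combination
scheme all of whose deadlines are at least $L$. Every strategy of the
player is a $1$-scheme. The $\infty$-schemes are those that revise
only at returns.

\emph{The square root scheme.}\ \ At a revision time $s$ this
$L$-scheme chooses $\pi_{x_s}$ if $R_s>0$, and an arbitrary stationary
strategy otherwise. Its deadline is
\[
\Delta=\max\big\{L,\ H,\ \lceil\sqrt{HR_s}\,\rceil\big\}.
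\]

\emph{The functions $\Phi_n$ and $V_n$.}\ \ For an integer $r\ge H$
put
\[
\Lambda=\Lambda(r)=\max\{L,\sqrt{Hr}\},\qquad
w(a)=a\,(a\wedge\Lambda),\qquad g(a)=\min\{1,w(a)/r^2\}.
\]
The functions $w$ and $g$ are nondecreasing, and they grow by a
factor of at most $4$ when $a$ is doubled. Define
\[
\Phi^\nu_n(r)=\frac{n\,\E_\nu g(\tau\wedge n)}{\E_\nu[\tau\wedge n]},
\qquad \Phi_n(r)=\sup_{\nu\in\T}\Phi^\nu_n(r).
\]
We shall compare $\Phi_n(r)$ with the minimax risk
\[
V_n(r)=\sup_{\Cl(H,\T)}\ \inf_{L\text{-schemes}}\
\sup_{\text{adversary}}\ \E\min\{1,R_n/r\}.
\]
Here the player knows the chain and the horizon. The letters $c$ and
$C$ denote positive constants that may change from line to line. They
are absolute unless we say otherwise.

\section{Two pathwise estimates}\label{pathwise}

This section bounds $R_n$ from above and from below in terms of the
same quantity, the sum of $w$ over the excursions. We begin with the
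player.

\begin{lemma}\label{upperpath}
Suppose Assumption~\ref{ass1} holds and the player uses the square
root scheme. Let $r\ge H$, and let $\sigma$ be a bounded stopping time
such that $R_t<r$ for $t<\sigma$. Let $a_i$ be the excursion lengths
up to time $\sigma$. Then
\[
R_\sigma^2\le 2Hr+14\sum_i w(a_i)+N_\sigma,
\]
where $(N_t)$ is a martingale with $N_0=0$ whose increments up to time
$\sigma$ are at most $6Hr$ in absolute value.
\end{lemma}

\begin{proof}
Cut the last block at $\sigma$, and consider a block with start $s$
and length $\ell$. If $R_s>0$, write $y=(x_s)_D$,
$\lambda=\lambda_{x_s}$ and $h=h_{x_s}$. If $R_s=0$, take $\lambda=0$,
$h=0$ and $y=x_s$ (any $y\in D$ when $s=0$). In both cases
\[
R_{s+\ell}\le\Big\|R_s\lambda+\sum_{t=s}^{s+\ell-1}(\kappa_t-y)\Big\|.
\]
In particular $R_{s+\ell}\le R_s+\ell$. Put
$\zeta_t=\langle\lambda,\kappa_t-y\rangle+h(\theta_{t+1})-h(\theta_t)$.
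Given the past, $\zeta_t$ has a mean $\bar\zeta_t\le0$ and ranges over
an interval of length at most $H+2\le3H$. Let
$N_{t+1}-N_t=2R_s(\zeta_t-\bar\zeta_t)$. Squaring the last display
gives
\begin{equation}\label{block}
R_{s+\ell}^2\le R_s^2+\ell^2
+2R_s\big(h(\theta_s)-h(\theta_{s+\ell})\big)+N_{s+\ell}-N_s .
\end{equation}

The term containing $h$ vanishes if $\theta_s=\theta_{s+\ell}=o$.
Otherwise it is at most $2HR_s$, and one of three cases occurs.
\begin{itemize}
\item The block is the last one. Then $2HR_s\le2Hr$.
\item The block ran to its deadline. Then $2HR_s\le2\ell^2$.
\item The preceding block, of length $\ell'$, ran to its deadline.
Then $\ell'\ge H$ and $2HR_s\le2H(R_{s-\ell'}+\ell')\le4\ell'^2$.
\end{itemize}
Summing~(\ref{block}) over the blocks, we get
$R_\sigma^2\le2Hr+7\sum\ell^2+N_\sigma$. Every deadline set before
$\sigma$ is at most $2\Lambda$. Hence the blocks of the $i$th excursion
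contribute at most $a_i(a_i\wedge2\Lambda)\le2w(a_i)$ to $\sum\ell^2$.
\end{proof}

\emph{The narrowing chain.}\ \ Fix a law $\nu$, an integer $A\ge2$ and
$k\in\{0,1,\ldots,\infty\}$. The interval $I_0=[-1,1]$ has depth $0$.
The $A$ equal closed parts of an interval of depth $j<k$ have depth
$j+1$. A \emph{mode} is one of these intervals or one of the counters
$1,\ldots,H-1$. The states of the chain $\Gamma(\nu,A,k)$ are $o$,
whose mode is $I_0$, and the pairs $(m,\omega)$, where $\omega$ is a
mode and $m\ge1$ is an integer with $\nu((m,\infty))>0$.

The coordinate $m$ is a clock that neither side controls. At $o$ a
length $\tau$ is drawn from $\nu$, and the next value of the clock is
$\tau-1$. The clock then falls by one at each step. When it reaches
$0$ the state is $o$, whatever the mode would have been.

The adversary chooses $y\in\{-1,0,1\}$. The player either
\emph{resets} or chooses an element of
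$\{1,\ldots,A\}\times\{\text{left},\text{right}\}$. There are two kinds
of step.
\begin{itemize}
\item In a \emph{working step} the mode is an interval $I$ and the
player does not reset. His action selects a part of $I$ and an
endpoint $e$ of $I$. The reward is $\frac13(y,-ey)$. The next mode is
the selected part, or $I$ itself if $I$ has depth $k$.
\item All other steps are \emph{repair steps}, with reward
$\frac13(0,1)$. A reset in an interval mode leads to the counter
$H-1$, and the counter $j$ leads to $j-1$. The counter $0$ stands for
$I_0$.
\end{itemize}
Take $K=[-\frac13,\frac13]^2$ and
$D=\{(u,v)\in K:|u|+v\le0\}$. The chain is finite if $k<\infty$ and
$\nu$ has finite support. Write $\sum_{t<n}\kappa_t=\frac13(Y_n,Z_n)$.
Since $|u|+v$ is $\sqrt2$-Lipschitz,
\begin{equation}\label{regret}
5R_n\ge|Y_n|+Z_n .
\end{equation}

\begin{lemma}\label{member}
The chain $\Gamma(\nu,A,k)$ belongs to $\Cl(H,\{\nu\})$.
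\end{lemma}

\begin{proof}
The return time has law $\nu$ by construction. For a unit vector
$\lambda=(\lambda_1,\lambda_2)$ let
\[
s_D(\lambda)=\max_{z\in D}\langle\lambda,z\rangle
=\tfrac13(|\lambda_1|-\lambda_2)^+ .
\]
As $D$ is convex, $\langle\lambda_x,x_D\rangle=s_D(\lambda_x)$. It is
therefore enough to find a strategy and a function $h$ for each
$\lambda$. Choose $\bar e\in[-1,1]$ with
$|\lambda_1-\lambda_2\bar e|=(|\lambda_1|-|\lambda_2|)^+$. In an
interval that contains $\bar e$, let the player select a part
containing $\bar e$ and a random endpoint with mean $\bar e$. In any
other interval let him reset. Let $h$ equal $0$ on intervals
containing $\bar e$, $H$ on the other intervals, and $j$ on the
counter $j$.

In a working step $h$ stays at $0$, and
$\langle\lambda,\kappa\rangle$ has mean
$y(\lambda_1-\lambda_2\bar e)/3\le s_D(\lambda)$. In a repair step $h$
falls by at least $1$, and
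$\langle\lambda,\kappa\rangle-s_D(\lambda)\le1$.
\end{proof}

The adversary in the next lemma adapts the one
in~\cite[Section 4.2]{chen}.

\begin{lemma}\label{lowerpath}
Let $r\ge H$ be an integer and $\Lambda=\sqrt{Hr}$. Let $j_0$ be an
integer with $1\le j_0\le k\wedge\Lambda$ and $A^{j_0}\ge4r$. In
$\Gamma(\nu,A,k)$ the adversary has a pure strategy such that, on every
play and for every $n$,
\[
|Y_n|+Z_n\ge\frac r{32}
\min\Big\{1,\ \frac1{r^2}\sum_{i:\,a_i\ge2j_0}w(a_i)\Big\},
\]
where $a_i$ are the excursion lengths up to time $n$.
\end{lemma}

\begin{proof}
A \emph{stretch} is a maximal run of consecutive working steps within
an excursion. It starts in the mode $I_0$. The adversary plays $0$
until the mode is an interval $I$ of depth $j_0$. He then takes $y=1$
if $Y_t/r$ is at least the midpoint of $I$, and $y=-1$ otherwise, and
repeats this action until the stretch ends. As an exception, once
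$|Y_t|=r$ he plays $0$ forever. Thus $|Y_t|\le r$ always. Call a
working step \emph{active} if $y\ne0$.

Let $\Psi_t=Z_t+Y_t^2/(2r)$. A repair step raises $\Psi$ by $1$, and
an inactive working step leaves it unchanged. The interval $I$ has
length at most $1/(2r)$ and contains all later endpoints of its
stretch. The $j$th active step of a stretch therefore raises $\Psi$ by
\[
y\Big(\frac{Y_t}r-e\Big)+\frac1{2r}
\ge\frac{j-1}r-\frac1{4r}+\frac1{2r}=\frac{j-3/4}{r}.
\]
So $m$ active steps in one stretch raise $\Psi$ by at least
$m^2/(4r)$. In particular $\Psi$ is nondecreasing. Moreover
$|Y_n|+Z_n\ge\Psi_n+|Y_n|/2$, which proves the lemma if $|Y_n|=r$.

Suppose $|Y_n|<r$, so that the exception has not been used. It
suffices to show that $\Psi$ gains at least $w(a)/(32r)$ in the first
$a$ steps of an excursion, whenever $a\ge2j_0$. Suppose these steps
include $b$ repair steps and $q$ stretches. If $b\ge a\Lambda/(16r)$,
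the repairs alone give the required gain. Otherwise $b<a/16$, because
$\Lambda\le r$. Consecutive stretches are separated by at least $H$
repair steps, so
\[
q\le1+\frac bH\le1+\frac a{16\Lambda}
\le\frac{17}{16}\cdot\frac a{a\wedge\Lambda}.
\]
Since $j_0\le a/2$ and $j_0\le\Lambda$, the number of active steps is
at least
\[
a-b-qj_0\ge a-\frac a{16}-\frac a2-\frac a{16}=\frac{3a}8 .
\]
By the Cauchy--Schwarz inequality they raise $\Psi$ by at least
\[
\frac{(3a/8)^2}{4rq}\ge\frac{9\,w(a)}{272\,r}\ge\frac{w(a)}{32r}.
\qedhere
\]
\end{proof}

\section{Rates of convergence}\label{rates}

We now average the two estimates over the excursions. In the first
three results, $n\ge1$ and $r\ge H$ are arbitrary integers.

\begin{proposition}\label{upper}
In every chain of $\Cl(H,\T)$ and against every adversary, the square
root scheme satisfies
\[
\E\min\{1,R_n^2/r^2\}\le114\,\Phi_n(r)+2H/r .
\]
\end{proposition}

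\begin{proof}
Let $G=\sum g(\tau_i\wedge n)$, the sum being over the excursions that
start before time $n$. For these, $\sum(\tau_i\wedge n)\le2n$. By
Assumption~\ref{ass2}, the conditional law of $\tau_i$ at the start of
the $i$th excursion belongs to $\T$. Hence
\[
\E G\le\frac{\Phi_n(r)}n\,\E\sum(\tau_i\wedge n)\le2\Phi_n(r).
\]
Let $\sigma$ be the first time $t$ at which $t=n$, or $R_t\ge r$, or
some excursion length $a$ up to time $t$ has $w(a)\ge r^2$. The third
possibility implies $G\ge1$, so
\[
\min\{1,R_n^2/r^2\}\le R_\sigma^2/r^2+G .
\]
We have $w(1)=1$, and $w(a)\le4w(a-1)$ for $a\ge2$. The excursion
lengths up to time $\sigma$ therefore satisfy $w(a_i)\le4r^2$, and so
$w(a_i)\le4r^2g(\tau_i\wedge n)$. Lemma~\ref{upperpath} now gives
$\E R_\sigma^2\le2Hr+56r^2\,\E G$.
\end{proof}

\begin{lemma}\label{renewal}
Let the $\tau_i$ be independent with law $\nu$, and let $a_i$ be the
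excursion lengths up to time $n$. Put
$U=\min\{1,\sum_iw(a_i)/r^2\}$. Then
$\E U\ge\min\{1,\Phi^\nu_n(r)\}/32$.
\end{lemma}

\begin{proof}
Let $J$ be the first $j$ with $\tau_1+\cdots+\tau_j>n/2$, and let
$G_j=\sum_{i\le j}g(\tau_i\wedge n)$. For $i\le J$ we have
$a_i\ge(\tau_i\wedge n)/2$. Therefore $U\ge(1\wedge G_J)/4$, and we
are done if $\Prob[G_J\ge1]\ge1/2$.

Otherwise let $J'$ be the first $j$ with $j=J$ or $G_j\ge1$. Then
$G_{J'}\le2(1\wedge G_J)$, and $J'=J$ with probability at least $1/2$.
Wald's identity, used twice, gives
\[
\E G_{J'}=\frac{\Phi^\nu_n(r)}n\,\E\sum_{i\le J'}(\tau_i\wedge n)
\ge\frac{\Phi^\nu_n(r)}4 .
\]
Since $U\ge G_{J'}/8$, the claim follows.
\end{proof}

\begin{proposition}\label{lower}
Let $\delta=\min\{1,\Phi^\nu_n(r)\}$. There is a chain in
$\Cl(H,\{\nu\})$, with $d=2$ and convex target, in which every
$L$-scheme can be answered by an adversary with
\[
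\E\min\{1,R_n/r\}\ge c\,\delta^2-n/r^2 .
\]
The chain is finite if $\nu$ has finite support.
\end{proposition}

\begin{proof}
Suppose first that $L\le\sqrt{Hr}$. Take $\Gamma(\nu,4r,1)$ and apply
Lemma~\ref{lowerpath} with $j_0=1$. The lengths $a_i=1$ contribute at
most $n$ to $\sum w(a_i)$. By~(\ref{regret}),
\[
\min\{1,R_n/r\}\ge(U-n/r^2)/160,
\]
and Lemma~\ref{renewal} settles this case.

Now suppose that $L>\sqrt{Hr}$, so that $\Lambda=L$. Take
$\Gamma(\nu,2,0)$ and delete the reset action and the counters. The
mode is always $I_0$, and Assumption~\ref{ass1} holds with $h=0$. Cut
the last block at time $n$. In an excursion of length $a_i$, either
the last block has length at least $a_i/2$, or the other blocks have
total length at least $a_i/2$ and each has length at least $L$. So the
squared block lengths in it add up to at least $w(a_i)/4$.

At the start of the $j$th block the adversary draws a fair sign
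$\xi_j$, which he plays throughout the block. Let $\ell_j$ count the
steps at which he has played $\xi_j$. As soon as
$\sum_j\ell_j^2\ge r^2$ he changes to $0$ forever. Let $Q$ be the value
of $\sum_j\ell_j^2$ at time $n$. The square root of this sum grows by
at most $1$ per step, so
\[
r^2U/4\le Q\le4r^2,\qquad\text{and hence}\qquad
\E Q\ge\delta r^2/128 .
\]

Within a block the player's strategy is stationary, and the adversary
does not influence the state. Given the past, $\xi_j$ is therefore
independent of $\ell_j$ and of the player's actions in the block. The
block adds $\xi_j\ell_j$ to $Y$. It adds $-\xi_j\sum e$ to $Z$, the sum
being over $\ell_j$ endpoints. Thus $Y$ and $Z$, read at the ends of
blocks, are martingales, and
\[
\E Y_n^2=\E Q,\qquad\E Z_n=0,\qquad\E Z_n^2\le\E Q .
\]
Burkholder's inequality~\cite{burkholder} gives
$\E Y_n^4\le C\,\E Q^2\le Cr^2\E Q$. Put $W=|Y_n|+Z_n$. By H\"older's
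inequality,
\[
\E W=\E|Y_n|\ge\frac{(\E Y_n^2)^{3/2}}{(\E Y_n^4)^{1/2}}
\ge\frac{c\,\E Q}r\ge c\,\delta r .
\]
Also $\E W^2\le4\E Q$, so the Cauchy--Schwarz inequality yields
\[
\Prob[W\ge\E W/2]\ge\frac{(\E W)^2}{4\E W^2}
\ge\frac{c\,\E Q}{r^2}\ge c\,\delta .
\]
Together with~(\ref{regret}) this proves the proposition.
\end{proof}

\emph{Remark.}\ \ Suppose the support of $\nu$ is finite and has
greatest common divisor $1$. The examples can then be made to satisfy
all the hypotheses of~\cite{kamal}. On each transition to a state
other than $o$, replace the mode by a uniformly random one with
probability $\eta$. The chain becomes irreducible and aperiodic under
every stationary pair, and the law of $\tau$ is unchanged. Replace $D$
and $K$ by their closed $2\eta H$-neighbourhoods; for small $\eta$ the
diameter stays below $1$. The perturbation adds at most $\eta H$ to
the expected next value of $h$ in Lemma~\ref{member}, so
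Assumption~\ref{ass1} holds with margin $\eta H$. Averaging over the
stationary law gives the strict separation required in~\cite{kamal}.
The first $n$ steps are perturbed with probability at most $n\eta$, and
enlarging $D$ lowers $R_n$ by at most $2n\eta H$. The lower bound thus
survives up to an error that tends to $0$ with $\eta$.

\begin{theorem}\label{criterion}
For all $H$, $\T$, $L$, $n$ and all integers $r\ge H$,
\[
c\min\{1,\Phi_n(r)\}^2-\frac n{r^2}\ \le\ V_n(r)\ \le\
\Big(114\,\Phi_n(r)+\frac{2H}r\Big)^{1/2}.
\]
In particular, let $H$, $\T$, $L$ be fixed and let $(r_n)$ be integers
with $r_n/\sqrt n\to\infty$. Then $V_n(r_n)\to0$ if and only if
$\Phi_n(r_n)\to0$. In that case the square root scheme makes $R_n/r_n$
tend to $0$ in probability, uniformly over $\Cl(H,\T)$ and over
adversaries.
\end{theorem}

\begin{proof}
The upper bound follows from Proposition~\ref{upper} and Jensen's
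inequality. For the lower bound apply Proposition~\ref{lower} to a law
$\nu\in\T$ with $\Phi_n^\nu(r)\ge\Phi_n(r)/2$.
\end{proof}

\begin{corollary}
Fix $H$ and $L$, and let $\T=\{\nu\}$ where $\nu$ has finite mean. Then
$V_n(r_n)\to0$ for every integer sequence with $r_n/\sqrt n\to\infty$ if
and only if $\E_\nu\tau^2<\infty$.
\end{corollary}

\begin{proof}
Sufficiency follows from $\Phi_n(r)\le n\E_\nu\tau^2/r^2$. Suppose
$\E_\nu\tau^2=\infty$. For fixed $b>0$ and $r=\lceil b\sqrt n\rceil$ we
have $n\,g(\tau\wedge n)\to\tau^2/b^2$, so $\Phi_n(r)\to\infty$ by
Fatou's lemma. This remains true if $b=b_n$ tends to infinity slowly
enough.
\end{proof}

\emph{Polynomial tails.}\ \ From now on fix $1<p<2$ and $M\ge2$, and
let
\[
\T_p=\{\nu:\ \Prob_\nu[\tau\ge\ell]\le M\ell^{-p}
\text{ for all integers }\ell\ge1\}.
\]
Constants may now depend on $p$ and $M$, and $\asymp$ denotes equality
up to such constants. Let $T$ be integer valued with
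$\Prob[T\ge\ell]=1\wedge M\ell^{-p}$. It dominates every law in $\T_p$.
Summing the tail shows that for $u\ge1$ and $s\in\{1,(1+p)/2\}$,
\begin{equation}\label{moments}
\E\big[(T(T\wedge u))^s\big]\asymp u^{2s-p},\qquad
\E\big[(T\wedge u)^2\big]\asymp u^{2-p}.
\end{equation}
Put
\[
\rho_n=(n^2H^{2-p})^{1/(p+2)},\qquad
\rho_n(L)=\min\Big\{n^{1/p},\
\max\big\{\rho_n,\ (nL^{2-p})^{1/2}\big\}\Big\}.
\]

\begin{theorem}\label{mean}
For all $n\ge n_0(p,M,H)$ and all $L\in\{1,2,\ldots,\infty\}$,
\[
\sup_{\Cl(H,\T_p)}\ \inf_{L\text{-schemes}}\ \sup_{\text{adversary}}\
\E\dist(x_n,D)\ \asymp\ \frac{\rho_n(L)}n .
\]
The square root scheme attains the upper bound. The lower bound holds
already for finite chains with $d=2$, convex target and
$\E\tau^p\le2$. In particular the rate is
$H^{(2-p)/(p+2)}n^{-p/(p+2)}$ over all strategies, and $n^{-(p-1)/p}$
over the schemes that revise only at returns.
\end{theorem}

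\begin{proof}
Let $u(r)=r\wedge\Lambda(r)$ and $F(r)=n\,u(r)^{2-p}/r^2$. Explicitly,
\[
F(r)=\min\Big\{nr^{-p},\
\max\big\{(\rho_n/r)^{(p+2)/2},\ nL^{2-p}r^{-2}\big\}\Big\}.
\]
Write $\rho=\rho_n(L)$. Then $F(\rho)=1$, and $r^pF(r)$ is
nonincreasing. Also $\rho\ge n^{2/(p+2)}$ for every $L$, so
$\rho\ge H$ for large $n$.

By~(\ref{moments}) we have $\Phi_n(r)\le CF(r)$: use the first
estimate when $\Lambda\le r$ and the second otherwise. For integers
$r\ge\rho$, Proposition~\ref{upper} gives
\[
\Prob[R_n\ge r]\le C(\rho/r)^p+2H/r .
\]
Since $R_n\le n$, summation gives $\E R_n\le C\rho+2H(1+\log n)$. This
is at most $C\rho$ for large $n$.

For the lower bound take $r=\lfloor\rho\rfloor$ and
$a=\lceil u(r)\rceil$, so that $2\le a\le n$ for large $n$. Let $\nu$
give mass $a^{-p}$ to $a$ and the rest to $1$. Then
$\E_\nu\tau\le\E_\nu\tau^p\le2$, so $\nu\in\T_p$. Moreover
\[
\Phi_n^\nu(r)\ge\frac n2\,a^{-p}\,\frac{u(r)^2}{r^2}
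\ge\frac{F(r)}8\ge\frac18 .
\]
As $n/r^2\to0$ uniformly in $L$, Proposition~\ref{lower} gives
$\E R_n\ge cr$.
\end{proof}

For fixed $H$, a lower limit $L$ on the deadlines thus leaves the rate
unchanged exactly when $L=O(n^{1/(p+2)})$. Once $L$ reaches $n^{1/p}$,
the rate is that of waiting for returns.

The finite chain in Theorem~\ref{mean} depends on $n$. Our last result
uses one chain for all horizons, and shows that the almost sure rate
carries no logarithmic correction.

\begin{theorem}\label{almostsure}
\begin{enumerate}
\item[(a)] In every chain of $\Cl(H,\T_p)$ and against every
adversary, the square root scheme with $L=1$ satisfies
\[
\limsup_{n\to\infty}n^{p/(p+2)}\dist(x_n,D)\le C\,H^{(2-p)/(p+2)}
\quad\text{a.s.}
\]
\item[(b)] There is a countable chain in $\Cl(H,\T_p)$, with $d=2$, a
triangle as target, five actions for the player and three for the
adversary, in which one pure strategy of the adversary forces
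\[
\limsup_{n\to\infty}n^{p/(p+2)}\dist(x_n,D)\ge c\,H^{(2-p)/(p+2)}
\quad\text{a.s.}
\]
against every strategy of the player. In the same chain, for each
large $n$, the adversary can force $\E\dist(x_n,D)\ge c\rho_n/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $r=\lceil\beta\rho_n\rceil$, where $\beta\ge1$ and $n$ is
large. Here $\Lambda=\sqrt{Hr}$, and by~(\ref{moments})
\[
n\,\E w(T)\le Cn\Lambda^{2-p}\le C\beta^{-(p+2)/2}r^2 .
\]
Choose $\beta$, depending only on $p$ and $M$, so that
$28n\,\E w(T)\le r^2/2$. For large $n$ we also have $2Hr\le r^2/4$. Let
$\sigma$ be the first $t$ with $t=n$ or $R_t\ge r$. By
Lemma~\ref{upperpath},
\[
\Prob\Big[\max_{t\le n}R_t\ge r\Big]\le
\Prob\Big[\sum_{i\le n}w(\tau_i)>2n\,\E w(T)\Big]
+\Prob[N_\sigma\ge r^2/4].
\]
By Azuma's inequality the last term is at most
$\exp(-cr^2/(nH^2))$.

Given its predecessors, each $\tau_i$ is dominated by $T$. In the first
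term on the right we may therefore replace the $\tau_i$ by independent
copies of $T$. The von Bahr--Esseen inequality~\cite{vonbahr} states
that $\E|\sum X_i|^s\le2\sum\E|X_i|^s$ for independent centred $X_i$ and
$1\le s\le2$. With $s=(1+p)/2$ and~(\ref{moments}), it bounds that term
by
\[
\frac{Cn\Lambda^{2s-p}}{(n\Lambda^{2-p})^s}=C(n\Lambda^{-p})^{1-s}.
\]
Both $r^2/n$ and $n\Lambda^{-p}$ grow like positive powers of $n$. The
probabilities are thus summable along $n=2^j$, and the Borel--Cantelli
lemma gives $\limsup R_n/\rho_n\le2\beta$ almost surely.

(b) Take $\Gamma(\nu,2,\infty)$ with
$\Prob_\nu[\tau\ge\ell]=\ell^{-p}$, and let $\mu=\E_\nu\tau$. For a large
$n$ put $r=\lceil\rho_n\rceil$, $\Lambda=\sqrt{Hr}$ and
$j_0=\lceil\log_2(4r)\rceil$. Then $r\ge H$ and $2j_0\le\Lambda$, so
Lemma~\ref{lowerpath} applies.

With probability tending to $1$, the first $\lfloor n/(2\mu)\rfloor$
excursions end before time $n$. The number of them with length at
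least $\Lambda$ is binomial, with mean of order
$n\Lambda^{-p}\to\infty$. Hence, on an event that depends only on the
clock and has probability tending to $1$,
\[
\sum_{i:\,a_i\ge2j_0}w(a_i)\ge cn\Lambda^{2-p}\ge cr^2 .
\]
On this event the strategy of Lemma~\ref{lowerpath} forces
$|Y_n|+Z_n\ge c_1\rho_n$, where $c_1>0$ depends only on $p$.
By~(\ref{regret}) this proves the statement about the mean.

Finally, let the adversary play in stages. A stage starts at a time
$t$ at which the state is $o$. He picks a large $n$ for which
$t\le n$, $4t\le c_1\rho_n$, and the event above has probability at
least $1/2$. He follows the corresponding strategy for $n$ steps,
counting $Y$ and $Z$ from time $t$. He then plays $0$ until the chain
is at $o$, where the next stage starts. The first $t$ steps change
$|Y|+Z$ by at most $2t$. So, with conditional probability at least
$1/2$,
\[
5R_{t+n}\ge c_1\rho_n/2\ge c_1\rho_{t+n}/4 .
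\]
By the conditional Borel--Cantelli lemma this happens in infinitely
many stages, almost surely.
\end{proof}

\section{Conclusion}\label{conclusion}

Under a uniform bound on the relative value functions, an excursion of
length $a$ costs $a\,(a\wedge\sqrt{Hr})$ in squared cumulative distance
at scale $r$. Up to constants, the square root scheme pays no more
than this, and in the narrowing chain no strategy pays less. The upper
bounds do not use convexity of the target or the dimension, while the
lower bounds need only a triangle in the plane. Three questions remain.

\emph{Unbounded relative value functions.}\ \ In many queueing models
$h_x$ grows with the state. Our lower bounds apply to any larger class
of chains, but the upper bounds use the bound $H$. The rate under a
growth condition on $h_x$ is not determined here.

\emph{Unknown $H$.}\ \ The square root scheme adapts to the return time
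law but takes $H$ as an input. We do not know whether a scheme given
only the strategies $\pi_x$ can match Theorem~\ref{mean} for all $H$ at
once.

\emph{Sharp constants.}\ \ Theorem~\ref{almostsure} fixes the almost
sure rate up to a constant factor. Finding the best constant may
require deadlines that also depend on the age of the current excursion.

\end{document}
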